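# Minimax Rates for the Conditional Hazard Ratio when the Baseline Hazard Is the Roughest Nuisance

Claude

*Autonomous unpublished manuscript*

## Abstract

The hazard ratio is often grouped with ratios of conditional expectation functions, but it is a ratio of products of such functions and is not collapsible. We find the minimax rate for estimating it at a covariate value from right-censored data, when the baseline hazard is an unknown function of time and $d$ covariates. The ratio has Hölder smoothness $\gamma$. The baseline and censoring hazards have smoothness $\beta$ in the covariates and $\mu\ge0$ in time. The covariate densities of the two arms are known or have smoothness $\alpha\ge\beta$. The ratio, baseline hazard and densities are bounded away from zero. Our upper and lower bounds agree up to constants, except at two values of $\mu$, where they agree up to logarithms.

For a constant ratio in a trial with known design, $\mu=0$ and $\beta<d/4$, the rate is $n^{-(d+4\beta)/(3d+4\beta)}$. It deteriorates to the classical $n^{-4\beta/(d+4\beta)}$ if the events in a fixed initial period are not timed. With an unknown design there is a further regime, in which confounding and frailty jointly set the rate. The ordinary regression rate is attainable exactly when $\beta\ge d\gamma/(4\gamma+2d)$. The estimator, tuned using the smoothness indices, is a direct series estimator built from pairs of subjects and concentrated on early events.

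## 1 Introduction

Clinical studies commonly report treatment effects as ratios. Shinoda and Hoshino (2022) proposed a series estimator that fits a ratio of conditional expectation functions (CEFR) directly, without first fitting its numerator and denominator. They list the hazard ratio among their motivating examples and point out that earlier methods for ratio-based effects restrict functional forms. The effect covered by their theory, however, is a ratio of mean potential outcomes.

The hazard ratio behaves differently. High-risk subjects leave the two arms at different speeds, so unresolved variation in baseline risk distorts the comparison even under randomization (Gail et al., 1984; Hernán, 2010). This effect is known as frailty. It raises two questions. Can a heterogeneous hazard ratio be learned at the rate given by its own smoothness? If not, how much is lost?

We answer both in the model where treatment multiplies an unknown hazard $\lambda(t,x)$ by an unknown function $\theta(x)$. The results concern Hölder classes in which the covariate densities of the arms are known or at least as smooth as $\lambda$ is in $x$.

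Our main contribution is the minimax exponent (5). It is the smallest of three numbers: the regression exponent, an exponent determined by frailty, and an exponent determined by frailty and confounding together. The last two arise because frailty needs time to build up. Early events are few but nearly free of it. Late events are plentiful, but correcting them requires closely matched pairs. We prove that a suitable combination of the two is optimal, up to logarithms at two values of the smoothness in time. We also prove that the gain disappears when early events are not timed.

The paper draws on three lines of research. The first is Cox regression with nonparametric covariate effects. Sasieni (1992) and Dabrowska (1997) studied baseline hazards that vary with continuous covariates. Huang (1999) and Zhong et al. (2022) obtained root-$n$ estimators in partially linear models, and Gao and Hastie (2021) and Vansteelandt et al. (2024) developed orthogonal estimators. Such guarantees typically need nuisance estimates that converge at rate $n^{-1/4}$. For a general $\beta$-smooth function this means $\beta\ge d/2$. They do not describe the best possible rate below that level.

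The second is minimax theory with rough nuisance functions. Robins et al. (2008, 2009) developed higher-order estimators and mixture lower bounds for functionals. Kennedy et al. (2024) found the pointwise rate for the conditional average treatment effect (CATE) under conditions on the design. Hou and Li (2026) treated uniform and rough designs, and Liu and Neykov (2026) treated global losses. These results concern targets with no time dimension. From this literature we take projection-kernel U-statistics, resolutions that vary from term to term, and the method of fuzzy hypotheses. Our count of clusters of design points follows an idea of Shen et al. (2020).

The third is the mixed proportional hazards model, where short durations are known to identify the regression parameter (Elbers and Ridder, 1982; Honoré, 1990; Ishwaran, 1996; Horowitz, 1999). Frailty there is unobserved and constant in time. Here it is a function of time and of observed covariates, so it can be partly removed by matching, which goes back to Holt and Prentice (1974). To our knowledge, the rates that result from combining short durations with matching are new.

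Section 2 derives the estimating equation. Section 3 gives the model class and the full estimator. Section 4 states the main theorems, Section 5 specializes them, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2 Direct Series Estimator for the Hazard Ratio

We observe $n$ independent copies of $O=(X,A,Y,\Delta)$. Here $X\in[0,1]^d$ is a covariate vector, $A\in\{0,1\}$ is the treatment, $Y=T\wedge C\wedge1$ and $\Delta=1\{T\le C\wedge1\}$. Given $(X,A)=(x,a)$, the event time $T$ and censoring time $C$ are independent, with respective hazards
$$\theta(x)^a\lambda(t,x)\qquad\text{and}\qquad\lambda^C_a(t,x).\tag{1}$$
The target is $\theta(x_0)$ at a fixed $x_0\in[0,1]^d$.

Let $q_a(x)$ be the joint density of $(X,A)$ at $(x,a)$. We call $(q_0,q_1)$ the design. Define the at-risk, event and exit densities by
$$y_a(t,x)=q_a(x)P(Y\ge t\mid X=x,A=a),\qquad e_a=\theta^a\lambda y_a,\qquad g_a=e_a+\lambda_a^Cy_a .$$
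Then $y_a(t,x)=q_a(x)-\int_0^tg_a(t',x)dt'$ and $e_1y_0=\theta e_0y_1$. For a weight $\varphi_\tau$ supported on $[0,\tau]$, it follows that $\zeta_1=\theta\zeta_0$, where
$$\zeta_a(x)=\int\varphi_\tau e_ay_{1-a}\,dt=q_{1-a}\int\varphi_\tau e_a\,dt-\mathcal F(e_a,g_{1-a}),\tag{2}$$
$$\mathcal F(e,g)=\int\varphi_\tau(t)e(t)\int_0^tg(t')\,dt'\,dt .$$

We apply the direct series idea of Shinoda and Hoshino locally. Take a cube $\mathcal W\subset[0,1]^d$ of side $H$ that contains $x_0$. Let $p(x)$ list the monomials in $(x-x_0)/H$ of degree less than the smoothness $\gamma$ of $\theta$. Given estimators $\hat I_a(\omega)$ of $I_a(\omega)=H^{-d}\int_{\mathcal W}\omega\zeta_a$, put
$$\hat\theta=p(x_0)^\top\hat I_0(pp^\top)^{-1}\hat I_1(p).\tag{3}$$
We truncate $\hat\theta$ to the range allowed for $\theta$, and set $\hat\theta=1$ if the matrix is singular.

**Remark 2.1 (Source of the rate).** Suppose that the design is known, $\theta$ is constant and $\varphi_\tau=\tau^{-1}1_{[0,\tau]}$. The first term of (2) can be estimated with variance of order $1/(n\tau)$. The second is of order $\tau$ and involves pairs in which both subjects leave before time $\tau$. Estimating it at covariate resolution $h$ costs bias $\tau h^{2\beta}$ and variance $1/(n^2h^d)$. For $\beta<d/4$, balancing these three quantities gives $n^{-(d+4\beta)/(3d+4\beta)}$.

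## 3 General Framework for Estimation of the Hazard Ratio

### 3.1 Setup

For $\beta>0$, let $\|f\|_\beta$ be the usual Hölder norm. It controls the derivatives of order at most $\lceil\beta\rceil-1$, and the Hölder constant of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. Let $\|f\|_0$ be the supremum norm. For $f(t,x)$ on $[0,1]\times[0,1]^d$, let $\|f\|_{\mu,\beta}$ be the $\mu$-Hölder norm of $t\mapsto f(t,\cdot)$, with values measured in $\|\cdot\|_\beta$. Thus $\mu=0$ imposes no continuity in time. All functions are measurable.

Fix $L\ge3$, $\beta,\mu\in[0,\infty)$ and $\alpha,\gamma\in(0,\infty]$, with $\alpha\ge\beta$.

**Assumption 3.1 (Boundedness).** The functions $q_0,q_1,\theta,\lambda$ take values in $[1/L,L]$.

**Assumption 3.2 (Smoothness).** Each of $\|q_a\|_\alpha$, $\|\theta\|_\gamma$, $\|\lambda\|_{\mu,\beta}$ and $\|\lambda_a^C\|_{\mu,\beta}$ is at most $L$.

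We use two conventions. The value $\gamma=\infty$ means that $\theta$ is constant, and then $H=1$ and $p=1$. The value $\alpha=\infty$ means that the design is known to the statistician, and then no smoothness of $q_a$ is required.

Let $\mathcal P$ be the class of laws satisfying (1) and both assumptions. Constants in $\lesssim$ and $\asymp$ depend only on $d,L,\alpha,\beta,\gamma,\mu$.

Define
$$\kappa=2+\frac d\gamma,\qquad b=\frac\beta d,\qquad s=\frac{\alpha+\beta}d,\qquad m=1+\mu+(\mu\wedge2b),\qquad\ell=(s-\mu)_+,$$
and
$$r_{\rm fr}=\frac{m+4b}{m\kappa+1+2b\kappa},\qquad r_{\rm cf}=\frac{2sm+4b\ell}{m(1+s\kappa)+\ell(1+2b\kappa)} .\tag{4}$$
Set $r_{\rm cf}=\infty$ when $\alpha=\infty$. The exponent of interest is
$$r=\min\{1/\kappa,\ r_{\rm fr},\ r_{\rm cf}\}.\tag{5}$$

### 3.2 Examples

**Example 3.1 (Randomized trial).** If subjects are sampled from a known covariate density and assigned with known probabilities, then $\alpha=\infty$. The class contains the Cox model $\lambda(t,x)=\lambda_0(t)e^{\eta(x)}$ with suitably bounded and smooth factors. It also allows the prognostic effect of $x$ to change over time.

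**Example 3.2 (Observational study).** If the covariate density and the propensity score are unknown and $\alpha$-smooth, then so is $q_a$. Under consistency and unconfoundedness, $\theta$ is the ratio of the conditional hazards of the two potential event times.

### 3.3 Overall Estimation Procedure

Put
$$\epsilon_n=n^{-r},\qquad H=\epsilon_n^{1/\gamma},\qquad M=n^2\epsilon_n^\kappa,\qquad\tau_*=(\epsilon_nM^{2b})^{1/m}.\tag{6}$$
The estimator uses $\tau=c_0(\tau_*\wedge1)$, where $c_0\le1/2$ is a sufficiently small constant.

**1. Split the time axis.** Let $t_j=2^j\tau$. If $\mu>0$, make the following choices, with $\underline\mu=\lceil\mu\rceil-1$.

- $J$ is the largest integer with $t_J\le1/2$.
- $\varphi$ is the polynomial of degree at most $2\underline\mu+1$ with $\int_0^1\varphi(y)y^idy=1\{i=0\}$ for $0\le i\le2\underline\mu+1$.
- $P_te$ is the least-squares fit to $e$ on $[0,t]$ by a polynomial of degree at most $\underline\mu$.

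If $\mu=0$, take $J=0$, $\varphi=1$ and $P_t=0$. In both cases write $\varphi_t=t^{-1}\varphi(\cdot/t)1_{[0,t]}$. For $0\le j\le J$ define
$$\Phi_j=\varphi_{t_j}-\varphi_{t_{j+1}},\qquad V_j=P_{t_j}-P_{t_{j+1}},\qquad R=\mathrm{Id}-P_\tau,$$
omitting the subtracted terms when $j=J$. Let $W_j(t,t')$ be the integral kernel of the bilinear form
$$\mathcal F_j(e,g)=\mathcal F(Re,V_jg)+\mathcal F(V_je,Rg)+1\{j=0\}\mathcal F(Re,Rg).$$
By the choice of $\varphi$, we have $\mathcal F(P_\tau e,P_\tau g)=0$. Hence
$$\sum_j\Phi_j=\varphi_\tau,\qquad\sum_j\mathcal F_j=\mathcal F.\tag{7}$$

**2. Choose a covariate resolution for each block.** Write $[h]=H/\lceil H/h\rceil$ and $\iota_j=\{1+j\wedge(J-j)\}^{-2}$. Set
$$h_j=\big[(Mt_j\iota_j^2)^{-1/d}\big],\qquad\tilde h_j=\big[(Mt_j\iota_j^2/\tau)^{-1/d}\big].$$
Let $\Pi_h$ be the $L^2(\mathcal W)$ projection onto piecewise polynomials on the grid of side $h$. Its degree is fixed, is at least $\beta+\deg(pp^\top)$, and is at least $\alpha$ if $\alpha<\infty$. Let $K_h$ be its kernel, extended by zero outside $\mathcal W^2$.

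**3. Average over pairs.** Define
$$\hat I_a(\omega)=\frac1{n(n-1)H^d}\sum_{i\ne k}\omega(X_i)\Delta_i1\{A_i=a,A_k=1-a\}\,\Xi_{ik},$$
$$\Xi_{ik}=\sum_{j=0}^J\big\{\Phi_j(Y_i)K_{h_j}(X_i,X_k)-W_j(Y_i,Y_k)K_{\tilde h_j}(X_i,X_k)\big\},$$
and compute (3). If $\alpha=\infty$, divide each summand by $q_{A_i}(X_i)q_{A_k}(X_k)$ and take $h_j=H$.

## 4 Main Theoretical Results

### 4.1 Minimax Rate

Call $\mu$ *critical* if $\mu>0$ and $\mu\in\{2b,s\}$.

**Theorem 4.1 (Upper Bound).** Under Assumptions 3.1 and 3.2, with $\alpha\ge\beta$ and $\mu$ not critical,
$$\sup_{P\in\mathcal P}E\big[(\hat\theta-\theta(x_0))^2\big]^{1/2}\lesssim n^{-r}.$$
For critical $\mu$, the bound holds with an additional fixed power of $\log n$.

**Theorem 4.2 (Lower Bound).** For $\alpha\ge\beta$, every $\mu\ge0$ and all large $n$,
$$\inf_{\tilde\theta}\sup_{P\in\mathcal P}E|\tilde\theta-\theta(x_0)|\gtrsim n^{-r},$$
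where the infimum is over all estimators. The bound holds even if $X$ is known to be uniform and there is no censoring before time 1. For $\alpha=\infty$ it holds even if treatment is assigned by a fair coin.

To interpret $r$, put $\bar r(z)=2z/(1+z\kappa)$. The CATE exponent of Kennedy et al. (2024) is $\min\{1/\kappa,\bar r(s)\}$. The number $\bar r(2b)$ is the corresponding exponent when both nuisance functions are $\beta$-smooth.

The fractions in (4) are weighted mediants. Thus $r_{\rm fr}$ lies strictly between $\bar r(2b)$ and $1/\kappa$ unless these coincide, and $r_{\rm cf}$ lies between $\bar r(2b)$ and $\bar r(s)$. Since $s\ge2b$,
$$\min\{1/\kappa,\bar r(2b)\}\le r\le\min\{1/\kappa,\bar r(s)\},\tag{8}$$
where the upper bound reads $1/\kappa$ if $\alpha=\infty$.

**Corollary 4.1 (Threshold).** For all $\alpha\ge\beta$ and $\mu\ge0$, the regression rate $n^{-1/\kappa}$ is attainable over $\mathcal P$ if and only if $2b\kappa\ge1$. This condition is $\beta\ge d\gamma/(4\gamma+2d)$, read as $\beta\ge d/4$ when $\gamma=\infty$.

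### 4.2 The Role of Early Events

Fix $t_0\in(0,1)$. Suppose that we learn which subjects left by time $t_0$, but not when or why. The observation is then $(X,A,Y\vee t_0,\Delta1\{Y>t_0\})$.

**Theorem 4.3 (Untimed Early Events).** For these observations, and all $\alpha\ge\beta$ and $\mu\ge0$, the minimax absolute error over $\mathcal P$ is of order
$$n^{-\min\{1/\kappa,\ \bar r(2b)\}},$$
with constants that may depend on $t_0$.

The whole improvement of $r$ over the left side of (8) therefore depends on the timing of exits in an arbitrarily short initial period.

## 5 Applications

### 5.1 Randomized Trials

Take $\alpha=\infty$, a constant ratio and $\beta<d/4$. Then
$$r=\frac{m+4b}{2m+1+4b},$$
which equals $(d+4\beta)/(3d+4\beta)$ when $\mu=0$.

With no smoothness in the covariates, the rate is $n^{-(1+\mu)/(3+2\mu)}$. In the same setting, Theorem 4.3 shows that no uniformly consistent estimator exists if early events are not timed.

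The lower bound also shows that the hazard ratio cannot be rewritten as a well-behaved CEFR.

**Corollary 5.1 (No CEFR Representation).** Suppose that $2b\kappa<1$ and $q_0=q_1=1/2$. There are no fixed functions $U_0(O),U_1(O)$ that satisfy the following throughout this submodel: their second moments given $X$ are uniformly bounded, $E[U_0\mid X]$ is uniformly bounded below by a positive constant, and $E[U_1\mid X]=\theta(X)E[U_0\mid X]$.

### 5.2 Observational Studies

Take $\alpha<\infty$ and $2b\kappa<1$. If $s\kappa\ge1$, then $r=r_{\rm fr}$, so not knowing the design costs nothing in the exponent. This is shown in (15) below.

If $\mu\ge s$, then $r_{\rm cf}=\bar r(s)$. The hazard ratio then has the same exponent as the CATE whenever $\bar r(s)\le r_{\rm fr}$.

If $\mu<s$ and $\alpha>\beta$, then $r_{\rm cf}$ lies strictly between $\bar r(2b)$ and $\bar r(s)$. For a constant ratio and $\mu=0$,
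$$r=\min\Big\{\frac{1+4b}{3+4b},\ \frac{2s(1+2b)}{1+3s+4bs}\Big\}.$$

The table gives the exponents for a constant effect with $d=10$ and $\beta=1$.

| Design | Difference in means | Hazard ratio, $\mu=1$ | Hazard ratio, $\mu=0$ | Hazard ratio, early events untimed |
|---|---|---|---|---|
| Known | 0.500 | 0.448 | 0.412 | 0.286 |
| Unknown, $\alpha=2$ | 0.375 | 0.375 | 0.356 | 0.286 |

## 6 Discussions

We have not determined the rate when the design is unknown and rougher than the baseline hazard. The work of Hou and Li (2026) on the CATE suggests that different exponents may appear there. The exact logarithmic factors at critical $\mu$ also remain open, as does adaptation to unknown smoothness.

The lower bound uses ratios near 2 and baseline hazards whose dependence on $x$ changes over time. It does not preclude faster rates in the smaller model $\lambda_0(t)e^{\eta(x)}$, or locally at $\theta\equiv1$.

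Finally, the estimator relies on proportionality of the hazards to carry information from early follow-up to later times. Our results concern rates, and we make no claim about performance at moderate sample sizes.

## Appendix A Proofs

Comparing powers of $n$ in (6) gives
$$r\le r_{\rm fr}\iff n\epsilon_n^\kappa\tau_*\ge1,\qquad r\le r_{\rm cf}\iff\epsilon_nM^s\tau_*^\ell\ge1,\tag{9}$$
with equality on one side exactly when it holds on the other. We also use
$$nH^d\epsilon_n^2=n\epsilon_n^\kappa\ge1,\qquad n^2H^d\epsilon_n^2=M.$$

### A.1 Proof of Theorem 4.1

**Lemma A.1 (Time Blocks).** The kernels $\Phi_j$ and $W_j$ vanish when an argument exceeds $1/2$, and satisfy
$$|\Phi_j(t)|\lesssim t_j^{-1}1\{t\le2t_j\},\qquad|W_j(t,t')|\lesssim t_j^{-1}1\{t\wedge t'\le\tau,\ t\vee t'\le2t_j\}.\tag{10}$$
For functions $e,g$ on $[0,1]$,
$$\Big|\int\Phi_je\Big|\lesssim t_j^\mu\|e\|_\mu,\qquad|\mathcal F_j(e,g)|\lesssim\tau^{1+\mu}t_j^\mu\|e\|_\mu\|g\|_\mu.\tag{11}$$

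*Proof.* The support statement and the bound on $\Phi_j$ follow from the definitions. The kernel of $P_t$ is $O(1/t)$ on $[0,t]^2$. Therefore $R$ is bounded on $L^1[0,\tau]$, and
$$\sup_{[0,\tau]}|V_je|\lesssim t_j^{-1}\int_0^{2t_j}|e|.$$
Together with $|\mathcal F(e,g)|\lesssim\tau^{-1}\int_0^\tau|e|\int_0^\tau|g|$, this gives (10).

If $\mu=0$, (11) is immediate. If $\mu>0$, the maps $R$, $V_j$ and $e\mapsto\int\Phi_je$ annihilate polynomials of degree $\underline\mu$ for $j<J$. Subtract the Taylor polynomial of $e$ at zero. On $[0,\tau]$ we obtain
$$|Re|\lesssim\tau^\mu\|e\|_\mu,\qquad|V_je|\lesssim t_j^\mu\|e\|_\mu,$$
and likewise the first bound in (11). These bounds also hold for $j=J$, because $t_J>1/4$. The second bound in (11) follows. ∎

*Proof of Theorem 4.1.* When $\alpha=\infty$, the weights are bounded and replace $q_a$ by 1 in every expectation. In that case read $q_a=1$ below.

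Put $N=nH^d$. By (9) and $r\le1/\kappa$,
$$(N\tau)^{-1/2}\lesssim\epsilon_n,\qquad\tau^mM^{-2b}\lesssim\epsilon_n,\qquad\tau^{-\ell}M^{-s}\lesssim\epsilon_n.\tag{12}$$
The last bound is needed only for finite $\alpha$. When $\tau_*\ge1$, it follows from $\epsilon_nM^s\ge\epsilon_nM^{2b}\ge1$.

Let $\omega$ be an entry of $p$ or $pp^\top$.

**Bias.** The Hölder spaces above are algebras and are stable under exponentiation and integration in time. Since $\alpha\ge\beta$, the functions $e_0,g_0$ are bounded in $\|\cdot\|_{\mu,\beta}$, and $e_1,g_1$ are bounded in $\|\cdot\|_{\mu,\beta\wedge\gamma}$.

Write $\Pi_h^\perp=\mathrm{Id}-\Pi_h$. The projection $\Pi_h$ is bounded in supremum norm and reproduces $\omega$ times a cellwise Taylor polynomial. Hence, for $0\le\beta'\le\beta$,
$$\sup_{\mathcal W}|\Pi_h^\perp(\omega f)|\lesssim h^{\beta'}\|f\|_{\beta'}.$$
Similarly $\sup_{\mathcal W}|\Pi_h^\perp q_a|\lesssim h^\alpha$, and this quantity is zero if $\alpha=\infty$.

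By (2), (7) and self-adjointness of the projections, $I_a(\omega)-E\hat I_a(\omega)$ is the average over $\mathcal W$ of
$$\sum_j\Big\{\Pi_{h_j}^\perp q_{1-a}\int\Phi_j\,\Pi_{h_j}^\perp(\omega e_a)\,dt-\mathcal F_j\big(\Pi_{\tilde h_j}^\perp(\omega e_a),\Pi_{\tilde h_j}^\perp g_{1-a}\big)\Big\}.$$
Apply (11) at each $x$. The bias is at most a constant times
$$\sum_jt_j^\mu\big\{h_j^{\alpha+(\beta\wedge\gamma)}+\tau^{1+\mu}\tilde h_j^{\beta+(\beta\wedge\gamma)}\big\},$$
without the first term if $\alpha=\infty$.

If $\gamma<\beta$, this is $O(H^\gamma)=O(\epsilon_n)$, since all resolutions are at most $H$ and $\sum_jt_j^\mu\lesssim1$. Otherwise it is at most
$$M^{-s}\sum_jt_j^{\mu-s}\iota_j^{-2s}+\tau^{1+\mu+2b}M^{-2b}\sum_jt_j^{\mu-2b}\iota_j^{-4b}.$$
For noncritical $\mu$, each sum has a single term or is dominated geometrically by one of its endpoints. The expression is then
$$O(\tau^{-\ell}M^{-s}+\tau^mM^{-2b})=O(\epsilon_n)$$
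by (12). For critical $\mu$, the sums cost at most a further power of $J+1\lesssim\log n$.

**Variance.** A second-order U-statistic with kernel $\Psi$ has variance at most a constant times
$$n^{-1}E\big[E(|\Psi|\mid O_1)^2+E(|\Psi|\mid O_2)^2\big]+n^{-2}E\Psi^2.$$
We have $|K_h(x,x')|\lesssim h^{-d}1\{x,x'\text{ lie in the same cell}\}$ and $P(Y\le t\mid X,A)\lesssim t$. By (10), the variances of the $\Phi_j$ block and the $W_j$ block are respectively at most constant multiples of
$$\frac1{Nt_j}+\frac1{n^2H^dh_j^dt_j}\qquad\text{and}\qquad\frac\tau N+\frac\tau{n^2H^d\tilde h_j^dt_j}.$$
Since $[h]^{-d}\lesssim h^{-d}+H^{-d}$ and $N\ge1$, both are $O(1/(Nt_j)+\epsilon_n^2\iota_j^2)$. The standard deviations therefore sum to $O((N\tau)^{-1/2}+\epsilon_n)=O(\epsilon_n)$.

**Inversion.** We have $\zeta_0\asymp1$. For $\mu=0$ this holds because $\varphi_\tau\ge0$. For $\mu>0$ it holds for small $c_0$, because
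$$\zeta_0(x)=\lambda(0,x)q_0(x)q_1(x)+O(\tau^{\mu\wedge1}).$$
So $Q=I_0(pp^\top)$ has eigenvalues bounded above and away from zero.

Taylor's theorem gives a bounded vector $\vartheta$ with $p(x_0)^\top\vartheta=\theta(x_0)$ and $\sup_{\mathcal W}|\theta-p^\top\vartheta|\lesssim\epsilon_n$. Thus $I_1(p)=Q\vartheta+O(\epsilon_n)$. Writing $\hat Q=\hat I_0(pp^\top)$, we claim that
$$|\hat\theta-\theta(x_0)|\lesssim\|\hat Q-Q\|+\|\hat I_1(p)-I_1(p)\|+\epsilon_n.\tag{13}$$
If $\|\hat Q-Q\|$ is at most half the least eigenvalue of $Q$, this follows by inversion. Otherwise the right side is bounded away from zero, and the left side is bounded by truncation. Taking $L^2$ norms in (13) completes the proof. ∎

### A.2 A Bound for Mixtures

Let $\chi_0:\mathbb R^d\to[0,1]$ be smooth, equal to 1 on $[0,1]^d$, and supported in $[-1,2]^d$. For independent phases $\omega_k$, uniform on $[0,2\pi]$, define the *field of scale $h$* by
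$$\xi(x)=\sqrt2\cos\Big(\sum_{k\in\mathbb Z^d}\chi_0(x/h-k)\,\omega_k\Big).$$
Its derivatives of order $i$ are bounded by $C_ih^{-i}$. Its restrictions to sets more than $3h$ apart in supremum distance are independent.

At each $x$, at least one phase has coefficient exactly 1. The total phase is therefore uniform modulo $2\pi$. So the law of $\xi(x)$ does not depend on $x$, is symmetric, and has variance 1.

Write $\mathrm{Hel}$ for the Hellinger distance.

**Lemma A.2 (Mixtures with Matching Means).** Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]^d$, and let $\xi$ be an independent field of scale $h$. Under $\mathbb P_i$, $i=0,1$, and given the covariates and the field, let $Z_1,\dots,Z_n$ be independent with densities
$$\pi(z\mid X_k)\{1+f_i(z,X_k,\xi(X_k))\},$$
where $\pi$ is a conditional density. Only the pairs $(X_k,Z_k)$ are observed. Suppose that:

1. $E_\xi f_i(z,x,\xi(x))=0$, and $f_i=0$ for $x$ outside a cube of side $2H$;
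2. $|f_0|\le F(z)\le1/2$ and $|f_1-f_0|\le G(z)\le1/2$;
3. $\int F^2\pi(dz\mid x)\le\bar F^2$ and $\int G^2\pi(dz\mid x)\le\bar G^2$ for all $x$.

If $nh^d$ is less than a constant depending only on $d$, then
$$\mathrm{Hel}^2(\mathbb P_0,\mathbb P_1)\lesssim n^2H^dh^d\,\bar G^2(\bar F^2+\bar G^2).$$

*Proof.* Condition on the covariates. Join two points of the cube if they are within $3h$ of each other. Under both laws the connected components are independent. Isolated points, and points outside the cube, have the same law under both.

Consider a component of size $k\ge2$. Relative to the product of the densities $\pi$, the difference of its two densities is
$$E_\xi\prod\{1+f_0+(f_1-f_0)\}-E_\xi\prod(1+f_0).$$
Expanding gives at most $3^k$ monomials, each containing a factor $f_1-f_0$. Those of degree one have mean zero. Each of the others is bounded by $G(z_i)(F+G)(z_{i'})$ for some $i\ne i'$.

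The density under $\mathbb P_0$, relative to the same product, is at least $2^{-k}$. The chi-squared divergence of the component, and hence its squared Hellinger distance, is therefore at most
$$2\cdot18^k\,\bar G^2(\bar F^2+\bar G^2).$$

Counting spanning trees shows that the expected number of components of size $k$ is at most
$$\binom nkk^{k-2}(2H)^d(6h)^{d(k-1)}\le en(2H)^d(e6^dnh^d)^{k-1}.$$
Squared Hellinger distance is subadditive over independent components. Summing over $k\ge2$ proves the lemma. ∎

### A.3 Proof of Theorem 4.2

We construct two priors whose ratios differ at $x_0$. After a time $\tau$, frailty conceals the difference. Before that time, it is either too small to detect or concealed by confounding.

**Step 1: scales.** Use $\epsilon_n,H,M,\tau_*$ from (6), and choose $\tau$ afresh. If $r<1/\kappa$, then (8) gives $r\ge\bar r(2b)$, so $\tau_*\le1$. There are two cases.

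*Case V: $r=\min\{1/\kappa,r_{\rm fr}\}$.* Take $\tau=1$ if $r=1/\kappa$, and $\tau=\tau_*$ otherwise. By (9), $n\epsilon_n^\kappa\tau=1$.

*Case C: $r=r_{\rm cf}<\min\{1/\kappa,r_{\rm fr}\}$.* Take $\tau=1$ if $\ell=0$, and $\tau=\tau_*$ otherwise. Put $h_*=(M\tau)^{-1/d}$. By (9),
$$\epsilon_n=\tau^\mu h_*^{\alpha+\beta},\qquad nh_*^d=(n\epsilon_n^\kappa\tau)^{-1}\to0.\tag{14}$$
In this case $h_*^d<1/n\le\epsilon_n^\kappa\le h_*^{ds\kappa}$ for large $n$, so
$$s<1/\kappa\le1/2.\tag{15}$$
We also have
$$h_*^{2(\alpha-\beta)}\le\tau^{1+2\mu}.\tag{16}$$
For $\tau=1$ this follows from $\alpha\ge\beta$. For $\tau<1$ we have $\epsilon_n=\tau^mM^{-2b}=\tau^{m+2b}h_*^{2\beta}$. Comparison with (14) gives $h_*^{\alpha-\beta}=\tau^{m-\mu+2b}\le\tau$. Since $\mu<s<1/2$, (16) follows.

**Step 2: perturbations.** Let $c>0$ be a small constant and put $\epsilon=c^2\epsilon_n$. Let $B(x)=B_0((x-x_0)/H)$, where $B_0:\mathbb R^d\to[0,1]$ is smooth, supported in $[-1,1]^d$, and equal to 1 at the origin. If $\gamma=\infty$, take $B=1$. Define
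$$\delta=\epsilon B^2,\qquad\theta_0=2-\delta,\qquad\theta_1=2.$$

Choose a smooth $\varpi:[0,\infty)\to[0,\pi/2]$ that equals 0 on $[0,1]$ and $\pi/2$ on $[2,\infty)$. Put $\chi=\cos^2\varpi$ and $\psi(y)=\sin\varpi(y)\cos\varpi(y/2)$. Then $\psi$ is supported in $[1,4]$, and $\psi(y)^2=\chi(y/2)-\chi(y)$. Split time as $t=D(t)+\rho(t)$, where
$$D(t)=t\,\chi(t/\tau).$$

We use independent fields $\xi_j$, each with a profile $w_{ij}(t,x)$ under hypothesis $i$.

*Frailty fields.* If $\tau=1$, then $\rho=0$ on $[0,1]$ and we use none. If $\tau<1$, then $\epsilon_n=\tau^mM^{-2b}$. In that case set $w_{ij}=\phi(z_{ij})$, where
$$\phi(z)=z\{(e^{z^2}-1)/z^2\}^{1/2}.$$
This function is smooth and satisfies $\log(1+\phi(z)^2)=z^2$. The $z_{ij}$ are chosen as follows.

(F1) If $\mu\le2b$, use one field for each $j\ge0$ with $t_j=2^j\tau<1$. Its scale is $h_j=M^{-1/d}2^{-j/(1+4\beta)}$, and
$$z_{0j}=0,\qquad z_{1j}=B\sqrt{\epsilon t}\,\psi(t/t_j).$$

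(F2) If $\mu>2b$, use a single field, of scale $h=(\tau/M)^{1/d}$. With $\bar w=ch^\beta$ we have $\epsilon=\bar w^2\tau^{1+\mu}$. Dropping the index $j$, put
$$z_0=B\bar wt,\qquad z_1=B\sqrt{\bar w^2t^2+\epsilon\rho(t)}.$$
Then $z_1-z_0=B\bar w\tau^{1+\mu}\Upsilon(t/\tau)$, where
$$\Upsilon(y)=\frac{1-\chi(y)}{1+\sqrt{1+\tau^\mu(1-\chi(y))/y}}.$$
The function $\Upsilon$ vanishes on $[0,1]$. It and each of its derivatives are bounded uniformly in $\tau$, and $|\Upsilon'(y)|\lesssim(1+y)^{-2}$.

In both constructions,
$$\sum_{\text{frailty }j}\{\log(1+w_{1j}^2)-\log(1+w_{0j}^2)\}=\delta\rho.\tag{17}$$

*Confounding field.* In Case C, add a field $\xi_*$ of scale $h_*$. Put
$$\bar u=ch_*^\alpha/4,\qquad\bar v=c\tau^\mu h_*^\beta,\qquad u=\bar uB,\qquad v=\bar vBD,$$
and let $w_{0*}=w_{1*}=v$. By (14), $4uv=\delta D$. In Case V, put $u=v=0$. Let $u_{ij}=u$ if $(i,j)=(1,*)$, and $u_{ij}=0$ otherwise.

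Fields are present only when $r<1/\kappa$. Then $n/M\to0$ and $nH^d\to\infty$. Together with (14), this shows that every scale $h$ in use satisfies $nh^d\to0$ and $h\le H$ for large $n$.

**Step 3: the priors.** Define functions $\Gamma$ and $\Theta$, analytic near the origin, by
$$\log E(1+w\xi(x))^{2-\delta}=\log(1+w^2)-\delta\,\Gamma(w,\delta),$$
$$\log\Big(1+\frac{2y}{1+y'}\Big)-2\log(1-y)=4y\{1+\Theta(y,y')\}.$$
They satisfy $\Gamma(0,\delta)=0$ and $\Theta(0,0)=0$. Set
$$\Lambda_0=t+D\,\Theta(uv,v^2)+\sum_j\Gamma(w_{0j},\delta),\qquad\Lambda_1=\Lambda_0+\log(1-uv).$$
Sums and products over $j$ now include the confounding field.

Under hypothesis $i$, the covariate is uniform and there is no censoring. Given the fields, $P(A=a,T>t\mid X=x)$ equals
$$S_{ia}(t,x)=\tfrac12e^{-\theta_i^a\Lambda_i}\prod_j\{1+(2a-1)u_{ij}\xi_j\}(1+w_{ij}\xi_j)^{\theta_i^a}.\tag{18}$$
This is model (1), with ratio $\theta_i$ and cumulative baseline hazard
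$$\Lambda_i-\sum_j\log(1+w_{ij}\xi_j),$$
which vanishes at $t=0$.

**Step 4: the priors are supported on $\mathcal P$.** We have $\|\theta_0-2\|_\gamma\lesssim c^2$ when $\gamma<\infty$, and $\theta_0$ is constant otherwise. In Case C, $\|q_a-1/2\|_\alpha\lesssim c$. In Case V, $q_a=1/2$.

Write $f\prec(K,\sigma,h)$ if
$$|\partial_t^k\partial_x^\nu f|\le C_{k\nu}K\sigma^{-k}h^{-|\nu|}\quad\text{for all }k,\nu.$$
For bounded $K$, this property is preserved by composition with a fixed smooth function that vanishes at zero. It is also preserved by multiplication with a function that is $\prec(1,\sigma,h)$. For $\sigma,h\le1$, interpolation in each variable gives
$$\|\partial_tf\|_{\mu,\beta}\lesssim K\sigma^{-1-\mu}h^{-\beta}.$$

The cumulative baseline hazard minus $t$ is a sum of terms from the following table.

| Construction | Terms | $(K,\sigma,h)$ | $K\sigma^{-1-\mu}h^{-\beta}$ |
|---|---|---|---|
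| F1 | $\log(1+w_{1j}\xi_j)$ | $(\sqrt{\epsilon t_j},t_j,h_j)$ | at most $c2^{-j/4}$ |
| F2 | $\log(1+w_0\xi)$ and $\Gamma(w_0,\delta)$ | $(\bar w,1,h)$ | $c$ |
| F2 | $\log(1+w_1\xi)-\log(1+w_0\xi)$ | $(\bar w\tau^{1+\mu},\tau,h)$ | $c$ |
| Confounding | $\log(1+v\xi_*)$, $\Gamma(v,\delta)$, $\log(1-uv)$ and $D\Theta(uv,v^2)$ | $(\bar v\tau,\tau,h_*)$ | $c$ |

The first row uses $\epsilon=c^2\tau^{1+2\mu}M^{-2b}$. Summing gives $\|\lambda-1\|_{\mu,\beta}\lesssim c$ for every realization of the fields. Since $L\ge3$, all the laws lie in $\mathcal P$ when $c$ is small.

**Step 5: the law of one observation.** Let $\bar S_{ia}=E_\xi S_{ia}$. By symmetry and unit variance,
$$E(1-u\xi)(1+v\xi)=1-uv,\qquad E(1+u\xi)(1+v\xi)^2=1+v^2+2uv.$$
The first identity gives $\bar S_{10}=\bar S_{00}$. The second identity and (17) give
$$\log\frac{\bar S_{11}}{\bar S_{01}}=-\delta\Lambda_0+\delta\sum_j\Gamma(w_{0j},\delta)+\delta\rho+4uv\{1+\Theta(uv,v^2)\}.$$
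Substituting the definition of $\Lambda_0$,
$$\log\frac{\bar S_{11}}{\bar S_{01}}=\begin{cases}-\delta D&\text{in Case V},\\0&\text{in Case C}.\end{cases}\tag{19}$$

**Step 6: the law of the sample.** Divide each factor of the product in (18) by its mean, and write
$$S_{ia}=\bar S_{ia}\prod_jZ_{ija}.$$
We pass from hypothesis 0 to hypothesis 1 by changing the index $i$ in one factor at a time.

Every intermediate product defines a probability law for $(A,Y)$. Indeed, its two values at $t=0$ sum to one. Its hazard in arm $a$ is $2^a+O(c)$, because the hazard of $\bar S_{ia}$ has this form and
$$\sum_j\max_i|\partial_t\log Z_{ija}|\lesssim\sum_j\max_i|\partial_tw_{ij}|\lesssim c.$$
The same holds if one factor $Z_{ija}$ is omitted. All these laws have bounded densities with respect to Lebesgue measure on $[0,1)$ plus a unit mass at $t=1$. The intermediate laws need not lie in $\mathcal P$.

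Squared Hellinger distance is jointly convex. In each comparison we may therefore condition on every field whose factor is not being changed.

*Changing $\bar S$.* In Case C nothing changes. In Case V, (19) shows that the density is multiplied by
$$1+O(\epsilon)1\{t\le2\tau,\ B(x)\ne0\}.$$
The squared distance for $n$ observations is $O(nH^d\epsilon^2\tau)=O(c^4)$.

*Changing $Z_j$.* Let $\pi$ be the law obtained by omitting this factor, and let $\lambda_\pi\asymp1$ be its hazard. With the factor included, the density relative to $\pi$ is
$$1+f_i=Z_{ija}-\partial_tZ_{ija}/\lambda_\pi$$
for $t<1$, and $Z_{ija}$ at $t=1$. Thus $E_{\xi_j}f_i=0$, and $f_i$ vanishes where $B=0$.

The factor $Z_{ija}$ is a fixed smooth function of $(u_{ij},w_{ij},\theta_i^a,\xi_j)$. It equals $1+(2a-1)u_{ij}\xi_j$ when $w_{ij}=0$. Denoting time derivatives by dots, we obtain
$$|f_0|\lesssim|w_{0j}|+|\dot w_{0j}|,$$
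$$|f_1-f_0|\lesssim|u_{1j}|+|w_{1j}-w_{0j}|+|\dot w_{1j}-\dot w_{0j}|+\epsilon(|w_{0j}|+|\dot w_{0j}|).$$
Both right sides are $O(c)$, so Lemma A.2 applies. Recall that $n^2H^d\epsilon^2=c^4M$.

- In (F1), $F=0$ and $G\lesssim\sqrt{\epsilon/t_j}\,1\{t\le4t_j\}$. Hence $\bar G^2\lesssim\epsilon$, and the squared distance is
$$O(c^4Mh_j^d)=O\big(c^42^{-jd/(1+4\beta)}\big).$$

- In (F2), $F\lesssim\bar w$ and $G\lesssim\bar w\tau^\mu\{\tau+(1+t/\tau)^{-2}\}$. Hence $\bar G^2\lesssim\bar w^2\tau^{1+2\mu}$, and the squared distance is
$$O(n^2H^dh^d\bar w^4\tau^{1+2\mu})=O(n^2H^dh^d\epsilon^2/\tau)=O(c^4).$$

- For the confounding field, $F\lesssim\bar v1\{t\le2\tau\}$ and $G\lesssim\bar u$. By (16), $\bar u^2\le\bar v^2\tau$. The squared distance is therefore
$$O(n^2H^dh_*^d\bar u^2\bar v^2\tau)=O(n^2H^dh_*^d\epsilon^2\tau)=O(c^4).$$

By the triangle inequality, the two mixtures are at Hellinger distance $O(c^2)$. Their total variation distance is thus at most $1/2$ for small $c$.

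The two values of $\theta(x_0)$ differ by $\epsilon$. Any estimator yields a test between the mixtures by choosing the nearer value, and the two error probabilities of that test sum to at least $1/2$. Its maximal absolute risk is therefore at least $\epsilon/8=c^2n^{-r}/8$.

When $\alpha=\infty$, only Case V occurs, so the assignment is a fair coin. ∎

### A.4 Proofs of the Remaining Results

*Proof of Corollary 4.1.* If $2b\kappa<1$, then $r\le r_{\rm fr}<1/\kappa$, and Theorem 4.2 applies. If $2b\kappa\ge1$, then $\bar r(2b)\ge1/\kappa$, so (8) gives $r=1/\kappa$ for every $\mu$. The class $\mathcal P$ is contained in the class with $\mu=0$. On that class, Theorem 4.1 holds with no logarithmic factor. ∎

*Proof of Theorem 4.3.* For the upper bound, put $\epsilon_n=n^{-\min\{1/\kappa,\bar r(2b)\}}$ and define $H,M$ as in (6). Replace $\zeta_a$ by $\int_{t_0}^1e_ay_{1-a}\,dt$, and take
$$\Xi_{ik}=1\{t_0<Y_i\le Y_k\}K_h(X_i,X_k),\qquad h=[M^{-1/d}].$$
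The resulting estimator uses only the available data. Its blocks have mean $H^{-d}\int_{t_0}^1\int_{\mathcal W}\omega e_a\,\Pi_hy_{1-a}\,dx\,dt$.

The calculations of Section A.1 give bias $O(h^{2\beta}+\epsilon_n)$ and variance $O(1/(nH^d)+1/(n^2H^dh^d))$. Since $\epsilon_nM^{2b}\ge1$ and $n\epsilon_n^\kappa\ge1$, the root mean squared error is $O(\epsilon_n)$. Also $\zeta_0\asymp1$, so (13) gives the upper bound.

If $2b\kappa\ge1$, the lower bound follows from Theorem 4.2. Otherwise use the construction of Case V with $\tau=t_0/2$ and with $\epsilon_n$ solving
$$\epsilon_n(n^2\epsilon_n^\kappa)^{2b}=\tau^m.$$
Then $\epsilon_n\asymp n^{-\bar r(2b)}$ and $n\epsilon_n^\kappa\to\infty$. These two relations suffice for Steps 2–5 and for every change of a factor $Z_j$ in Step 6. Coarsening the data cannot increase the distances in those changes.

It remains to change $\bar S$. By (19), this alters the survival functions only for $0<t<t_0$. It therefore leaves the law of the coarsened data unchanged. The testing argument gives a lower bound of order $\epsilon_n$. ∎

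*Proof of Corollary 5.1.* Suppose that such functions exist. Take $\epsilon_n=n^{-1/\kappa}$, $H=\epsilon_n^{1/\gamma}$ and $\zeta_a(x)=E[U_a\mid X=x]$. In (3), use
$$\hat I_a(\omega)=\frac1{nH^d}\sum_i1\{X_i\in\mathcal W\}\,\omega(X_i)U_a(O_i).$$
This estimator is unbiased for $I_a(\omega)$ and has variance $O(1/(nH^d))=O(\epsilon_n^2)$. Since $\zeta_0\asymp1$, (13) gives risk $O(n^{-1/\kappa})$. This contradicts Theorem 4.2 with $\alpha=\infty$, because $r_{\rm fr}<1/\kappa$. ∎
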